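\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nr}{nr}
\DeclareMathOperator{\sr}{sr}

\begin{document}
\title{Optimal Additive-Error Embeddings for Every Spectrum,\\ with Application to Nuclear Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far a point set can be compressed, with additive error on all squared distances, given only its singular values and its radius. We answer this for every spectrum and every radius, up to absolute constant factors in the dimension and the error. The upper bound is attained by a linear map, the lower bound holds for arbitrary maps, and neither depends on the number of points. The answer is a maximum over the scales of the spectrum, rather than a sum, because all scales can share the same coordinates. As an application, unit spectral norm and nuclear rank $k\ge2$ lead to the optimal dimension $\Theta(k^{4/5}\eps^{-2/5})$ for error $\eps\le k^{-1/2}$. For stable rank $k$ the corresponding dimension is $\Theta(k^{2/3}\eps^{-2/3})$.
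\end{abstract}

\section{Introduction}

A large dataset may be compressible for two reasons. Its singular values may decay, so that a few principal components describe it. Or it may have few points relative to the size of the space, so that the Johnson--Lindenstrauss (JL) lemma \cite{JL} applies. Kyrillidis, Vlachos and Zouzias \cite{KVZ} proved a result with features of both. If $A$ has \emph{nuclear rank} $\|A\|_*/\|A\|_2\le k$, then a Gaussian map into roughly $k/\eps^2$ dimensions preserves the squared distances between the rows of $A$ within $\eps\|A\|_2^2$, however many rows there are.

Cohen, Nelson and Woodruff \cite{CNW} later replaced the nuclear rank by the smaller stable rank, which may suggest that the stronger hypothesis is of no use. In both results, however, the data determine only the size of the map. A random linear map that ignores the data needs $\Omega(\eps^{-2})$ rows even for one high-dimensional vector \cite{KMN}.

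In this work the map may depend on the data, and we ask for the best dimension that the singular values can guarantee. We give a formula that is valid for every spectrum. It shows that nuclear rank and stable rank lead to different powers of both $k$ and $\eps$. Table~\ref{tab} compares the bounds for nuclear rank.

\begin{table}[h]
\centering
\caption{Embedding $n$ points of nuclear rank $k$ with error $\eps\|A\|_2^2$, for $\eps\le k^{-1/2}$. The fourth row is a routine calculation for the method of \cite{BT} and is not stated there.}\label{tab}
\begin{tabular}{lll}\toprule
\textbf{Method}&\textbf{Dimension}&\textbf{Reference}\\\midrule
Gaussian map&$O(k/\eps^2)$&\cite{KVZ,CNW}\\
Sharp JL lemma&$O(\log(2+\eps^2n)/\eps^2)$&\cite{Jain}\\
Principal components&$O(k/\sqrt\eps)$&classical\\
Principal components and JL&$O(k^{4/5}\eps^{-2/5}\log^{1/5}n)$&\cite{BT}\\
Best map, linear or not&$\Theta(k^{4/5}\eps^{-2/5})$&Theorem~\ref{thm:rank}\\\bottomrule
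\end{tabular}
\end{table}

\noindent\textbf{Contributions:}
\begin{enumerate}
\item[$(i)$] We determine the worst-case embedding dimension for every spectrum and radius (Theorem~\ref{thm:main}). The main step places all bands of the spectrum in one target space, at a constant cost in error (Proposition~\ref{prop}).
\item[$(ii)$] We deduce the optimal dimensions for nuclear rank and stable rank (Theorem~\ref{thm:rank}), and optimal bounds for entrywise approximate matrix multiplication (Theorem~\ref{thm:mm}).
\end{enumerate}

\section{Related Work}

For $n$ arbitrary points in the unit ball of $\R^d$, the optimal dimension is $\Theta(\min\{d,n,\eps^{-2}\log(2+\eps^2n)\})$. The lower bound is due to Larsen and Nelson \cite{LN} and Alon and Klartag \cite{AK}. Jain \cite{Jain} recently proved the upper bound, with a linear map and with multiplicative error. This is the closest result to ours. Its additive form is a special case of Theorem~\ref{thm:main}, although its multiplicative form is not. It does not use the spectrum and, apart from the trivial bound $d$, it grows with $n$.

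B{\l}asiok and Tsourakakis \cite{BT} keep the leading principal components and project the remainder at random. As Table~\ref{tab} indicates, this already gives the right exponents for nuclear rank, with a logarithmic loss. We also keep the leading components, and our work concerns the remainder and the lower bound. Random projections likewise give entrywise low-rank approximations of matrices \cite{UT,Bud}, with a rank that is logarithmic in the size of the matrix.

Several ideas in the proof come from elsewhere. The spectrum is divided into bands in \cite{KVZ}. Freezing constraints along a random walk is due to Lovett and Meka \cite{LM}, and Jain applies it to symmetric matrices in order to halve their rank. Our walk instead moves a probability distribution on maps, in the manner of stochastic localization \cite{Eldan,EKZ}. This lets it respect a convex constraint that was imposed beforehand. We impose that constraint through Lemma~\ref{lem:slab}, which uses the classical Cram\'er--Rao argument with a cosine-squared weight and is related to the second-moment bound of Ball and Prodromou \cite{BP} for sections of the cube. The lower bound adapts the volume argument of \cite{AK}.

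\section{Preliminaries}

We write $|x|$ for the Euclidean norm. The spectral, Frobenius, nuclear and largest-entry norms of a matrix are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. Put $\nr(A)=\|A\|_*/\|A\|_2$ and $\sr(A)=\|A\|_F^2/\|A\|_2^2$. Spaces of matrices carry the Frobenius inner product. The letters $c,C$ denote positive absolute constants, and $g$ is a standard Gaussian vector. We often use that $y\mapsto y\ln(1+a/y)$ is increasing and at most $a$, for $a>0$.

Let $A$ have rows $a_1,\dots,a_n$. An \emph{$\eps$-embedding of $A$ in dimension $t$} consists of $y_1,\dots,y_n\in\R^t$ with
\[
\bigl|\,|y_i-y_j|^2-|a_i-a_j|^2\bigr|\le\eps\qquad\text{for all }i,j.
\]
If one row is $0$ and its image is translated to $0$, then all inner products are preserved within $3\eps/2$.

We use the following known results.
\begin{itemize}
\item[(F1)] \cite{Caf} A probability measure whose density with respect to the standard Gaussian measure is log-concave is the law of $F(g)$ for a $1$-Lipschitz map $F$. If the measure is also even, then by the Gaussian Poincar\'e and concentration inequalities its covariance is at most $I$, and $\mathbb P(|\ip v{F(g)}|>\theta)\le2e^{-\theta^2/2}$ for unit $v$.
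\item[(F2)] \cite{RY} A continuous local martingale that starts at $0$ and has quadratic variation at most $v$ reaches absolute value $\theta$ with probability at most $2e^{-\theta^2/(2v)}$.
\item[(F3)] \cite{Kh,Sid} For a centered Gaussian measure $\gamma$, a symmetric convex set $K$ and a symmetric slab $P$, we have $\gamma(K\cap P)\ge\gamma(K)\gamma(P)$.
\item[(F4)] \cite{MSS} The nonzero entries of the biadjacency matrix of an $s$-regular bipartite graph, $s\ge3$, can be given signs so that its spectral norm is at most $2\sqrt{s-1}$.
\item[(F5)] \cite[Section 1.1 and Theorem 2.2]{AK} There are absolute constants $c_0,\delta_0\in(0,1)$ with the following property. If $2/\sqrt n\le\delta\le\delta_0$ and $k\le\delta^{-2}\ln(2+\delta^2n)$, then some $n$ points in the unit ball of $\R^k$ require dimension at least $c_0k$ in order to preserve their inner products and squared distances within $\delta$.
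\end{itemize}

\section{Main result}

\noindent\textsc{Embedding Problem for a Given Spectrum:} Let $\sigma_1\ge\dots\ge\sigma_d>0$ and $\rho,\eps>0$. Let $\mathcal A(\sigma,\rho)$ be the set of matrices with $d$ columns, any number of rows, singular values $\sigma_1,\dots,\sigma_d$, and all row norms at most $\rho$. Find the least dimension in which every member of $\mathcal A(\sigma,\rho)$ has an $\eps$-embedding.
\medskip

For $1\le r\le d$, put $\rho_r=\min\{\sigma_r,\rho\}$, $\eta_r=\eps/\rho_r^2$ and $\mu_r=\sigma_r^2/\rho_r^2$. Define
\begin{equation}\label{eq:tau}
\tau=\tau(\sigma,\rho,\eps)=\max_{r:\ \eta_r<1}\ \min\Bigl\{r,\ \frac{\ln(1+\eta_r^2\mu_r r)}{\eta_r^2}\Bigr\},
\end{equation}
where an empty maximum is $0$. When $\rho\ge\sigma_1$, the radius imposes no restriction and the formula becomes
\begin{equation}\label{eq:simple}
\tau=\max_{r:\ \sigma_r^2>\eps}\ \frac{\sigma_r^4}{\eps^2}\ln\Bigl(1+\frac{\eps^2r}{\sigma_r^4}\Bigr).
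\end{equation}

\begin{theorem}\label{thm:main}
For all $\sigma$, $\rho$ and $\eps$, the following hold.
\begin{enumerate}
\item[(a)] For every $A\in\mathcal A(\sigma,\rho)$ there is a matrix $S$ with at most $C\tau$ rows such that $y_i=Sa_i$ is a $4\eps$-embedding and $\|AS^\top SA^\top-AA^\top\|_{\max}\le2\eps$.
\item[(b)] For some $A\in\mathcal A(\sigma,\rho)$, every $\eps$-embedding, linear or not, has dimension at least $c\tau$.
\end{enumerate}
\end{theorem}

For $n$ points in the unit ball we have $\mu_rr\le n$ and $\eta_r\ge\eps$. Hence $\tau\le\min\{d,\eps^{-2}\ln(1+\eps^2n)\}$, which is the additive form of the sharp JL lemma.

To see the difficulty, take $\sigma_r^4=1/\ln(e+r)$ with $d$ large and $\eps$ small. Then \eqref{eq:simple} gives $\tau=O(\eps^{-2})$. Yet by part (b), each band $e^L<r\le e^{2L}$ with $3\ln(1/\eps)\le L\le\eps^{-2}/4$ can require $\Omega(\eps^{-2})$ dimensions by itself. There are $\Theta(\log(1/\eps))$ disjoint bands of this kind. They must therefore share coordinates, and we must control the inner products between them.

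The rest of this section proves Theorem~\ref{thm:main}. It uses three lemmas, whose proofs are in the appendix. The first confines a random vector to a family of slabs and bounds the resulting loss of variance in each direction.

\begin{lemma}\label{lem:slab}
Let $(v_\alpha)$ be finitely many unit vectors in $\R^N$ and let $\theta_\alpha\ge2$. There is a $1$-Lipschitz map $F:\R^N\to\R^N$ such that $|\ip{v_\alpha}{F(x)}|\le\theta_\alpha+1$ for all $\alpha$ and $x$, and
\[
I-14\sum_\alpha e^{-\theta_\alpha^2/2}v_\alpha v_\alpha^\top\ \preceq\ \E F(g)F(g)^\top\ \preceq\ I.
\]
\end{lemma}

The second replaces a random map by a fixed one, leaving a positive semidefinite remainder of small trace.

\begin{lemma}\label{lem:walk}
Let $1\le L\le t$. Let $u_1,\dots,u_n\in\R^d$ be nonzero, with $|u_i|\le1$ and $\sum_i|u_i|^2\le te^L$. Let $F:\R^N\to\R^{t\times d}$ be $1$-Lipschitz, with $H:=t^{-1}\E F(g)^\top F(g)\preceq I$. Then there are a matrix $S$ in the closed convex hull of the range of $F/\sqrt t$, and $Z\succeq0$ with $\tr Z\le5te^{-2L}$, such that for all $i,j$,
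\begin{align}
|u_i^\top(S^\top S+Z-H)u_j|&\le320\,\bigl(1+|u_i||u_j|\sqrt L\bigr)/\sqrt t,\label{eq:self}\\
|Su_i|&\le18\,|u_i|\bigl(1+t^{-1/2}\ln(1/|u_i|)\bigr).\label{eq:norm}
\end{align}
\end{lemma}

\subsection{Sharing coordinates between bands}

Let $\Lambda$ be a finite set of nonnegative integers, called levels, and let $\R^d=\bigoplus_{l\in\Lambda}E_l$ be an orthogonal decomposition. Call $a_1,\dots,a_n$ \emph{$t$-graded} if $a_i=\sum_l2^{-l/4}u_i^l$, where $u_i^l\in E_l$ and
\begin{itemize}
\item[$(i)$] $\sum_l|u_i^l|^2\le1$ for every $i$;
\item[$(ii)$] $\sum_i|u_i^l|^2\le te^{2^l}$ for every $l$;
\item[$(iii)$] $\sum_iu_i^l(u_i^l)^\top\preceq I$ for every $l>\min\Lambda$.
\end{itemize}

\begin{proposition}\label{prop}
There is an absolute constant $C_0$ such that, if $t$ is a power of two and $a_1,\dots,a_n$ are $t$-graded, then some matrix $S$ with at most $28t$ rows satisfies $|\ip{Sa_i}{Sa_j}-\ip{a_i}{a_j}|\le C_0/\sqrt t$ for all $i,j$.
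\end{proposition}

\begin{proof}
Put $C_1=320\cdot52$ and $C_0=2C_1$. We use induction on $t$. For $t=1$, take $S=0$. For $t\ge2$, first delete the levels with $2^l>t$. By $(i)$, this changes each inner product by at most $1/\sqrt t$.

\emph{Step 1: one map for each level.} We construct $S_l:E_l\to\R^t$ in increasing order of $l$. Suppose that $S_m$ is known for $m<l$. Consider the triples $\alpha=(m,j,i)$ with $m<l$ for which $S_mu_j^m$ and $u_i^l$ are nonzero. Set
\[
x_\alpha=|u_j^m||u_i^l|,\qquad
v_\alpha=\frac{(S_mu_j^m)(u_i^l)^\top}{|S_mu_j^m||u_i^l|},\qquad
\frac{\theta_\alpha^2}{2}=2^{m+1}+2\ln\frac1{x_\alpha}+6.
\]
Note that the threshold involves the earlier level $m$, and not $l$. Apply Lemma~\ref{lem:slab} in the space of linear maps $E_l\to\R^t$, and let $H_l=t^{-1}\E F(g)^\top F(g)$. For $w\in E_l$, we have $\sum_{a=1}^t\ip{v_\alpha}{e_aw^\top}^2=\ip{u_i^l}{w}^2/|u_i^l|^2$. Testing the covariance bounds on the matrices $e_aw^\top$ and using $(ii)$ and $(iii)$ gives
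\begin{equation}\label{eq:H}
0\le|w|^2-w^\top H_lw
\le\frac{14e^{-6}}t\sum_{m<l}e^{-2^{m+1}}\sum_j|u_j^m|^2\sum_i\ip{u_i^l}w^2
\le\frac{|w|^2}{16}.
\end{equation}
At the lowest level there are no triples, so $(iii)$ is not needed there.

Now apply Lemma~\ref{lem:walk} to $F$ and the nonzero $u_i^l$, with $L=2^l$. It gives $S_l$ and $Z_l$. Slabs are closed and convex, so $|\ip{v_\alpha}{S_l}|\le(\theta_\alpha+1)/\sqrt t$. Write $h=\ln(1/x_\alpha)$, so that $\theta_\alpha+1\le6(2^{m/2}+h)$. By \eqref{eq:norm} for $S_m$,
\begin{equation}\label{eq:cross}
|\ip{S_mu_j^m}{S_lu_i^l}|
\le\frac{108x_\alpha}{\sqrt t}\Bigl(1+\frac h{\sqrt t}\Bigr)(2^{m/2}+h)
\le\frac{320}{\sqrt t}\bigl(1+2^{m/2}|u_j^m||u_i^l|\bigr).
\end{equation}
The last step uses $2^m\le t$ and $e^{-h}(2h+h^2)\le2$.

\emph{Step 2: adding the levels.} Let $T:\R^d\to\R^t$ act as $S_l$ on $E_l$, and put $Z=\bigoplus Z_l$ and $H=\bigoplus H_l$. By \eqref{eq:self} and \eqref{eq:cross},
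\begin{equation}\label{eq:sum}
|a_i^\top(T^\top T+Z-H)a_j|
\le\frac{320}{\sqrt t}\sum_{l,m}\Bigl(2^{-(l+m)/4}+2^{-|l-m|/4}|u_i^l||u_j^m|\Bigr)\le\frac{C_1}{\sqrt t}.
\end{equation}
Indeed, the first terms sum to less than $40$. The symmetric matrix $(2^{-|l-m|/4})$ has row sums below $12$, so by $(i)$ the second terms sum to less than $12$.

\emph{Step 3: the remainder.} Write $Z=Z'+Z''$, where $Z'$ is the spectral part of $Z$ with eigenvalues above $1/16$. Then
\[
\operatorname{rank}Z'\le16\tr Z\le80t\sum_{l\ge0}e^{-2^{l+1}}\le13t.
\]
The matrix $Q=I-H+Z''$ is block diagonal, and $0\preceq Q\preceq I/8$ by \eqref{eq:H}. Moreover,
\begin{equation}\label{eq:id}
T^\top T+Z'+Q-I=T^\top T+Z-H.
\end{equation}
Assign level $l+1$ to $E_l$. The vectors $2^{-1/4}(8Q)^{1/2}a_i$ are then $(t/2)$-graded, because $(8Q)^{1/2}$ is a contraction on each $E_l$ and $te^{2^l}\le(t/2)e^{2^{l+1}}$. By induction, some $S'$ with at most $14t$ rows satisfies
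\[
|\ip{S'Q^{1/2}a_i}{S'Q^{1/2}a_j}-a_i^\top Qa_j|\le\frac{\sqrt2}8\cdot\frac{C_0}{\sqrt{t/2}}=\frac{C_0}{4\sqrt t}.
\]
Factor $Z'=P^\top P$, where $P$ has at most $13t$ rows, and obtain $S$ by stacking $T$, $P$ and $S'Q^{1/2}$. It has at most $28t$ rows. By \eqref{eq:sum} and \eqref{eq:id}, its error is at most $(1+C_1+C_0/4)/\sqrt t\le C_0/\sqrt t$.
\end{proof}

\subsection{The upper bound}

If $\tau=0$, then $|a_i|^2\le\rho_1^2\le\eps$ for all $i$, and the map into dimension zero works. Otherwise $\rho^2>\eps$, and the term $r=1$ shows that $\tau\ge\ln2$. Let $t$ be the least power of two with $t\ge64C_0^2\tau$.

Suppose that $r>t$ and $\eta_r<1$. Since $r>\tau$, definition \eqref{eq:tau} gives $\eta_r^{-2}\ln(1+\eta_r^2\mu_rr)\le\tau$. Since $t\ln(1+\mu_rr/t)\ge t\ln2>\tau$, monotonicity gives $\eta_r^{-2}<t$. Consequently,
\begin{equation}\label{eq:profile}
\rho_r^4\ln(1+\mu_rr/t)\le\eps^2\tau.
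\end{equation}

Rotate so that $A=U\Sigma$, where $U^\top U=I$ and $\Sigma=\operatorname{diag}(\sigma)$. Keep the first $t$ coordinates unchanged. Divide the indices $r>t$ into
\[
J_1=\{r:\sigma_r>\rho\},\qquad J_2=\{r:\eps<\sigma_r^2\le\rho^2\},\qquad J_3=\{r:\sigma_r^2\le\eps\}.
\]
Put $\lambda=2\eps\sqrt\tau$. We claim that the vectors $a_i/\sqrt\lambda$ are $t$-graded when restricted to $J_1$, and also when restricted to $J_2$.

If $J_1$ is nonempty, put $b=\eps^2\tau/\rho^4$. By \eqref{eq:profile}, we have $b\ge\ln2$, and every $r\in J_1$ satisfies $\mu_r\le e^b$ and $r\le te^b$. Use a single level $l$, with $2b\le2^l<4b$. Then $2^{l/2}/\lambda\le\rho^{-2}$. Hence $|u_i^l|\le1$ and $\sum_i|u_i^l|^2\le\sum_{r\in J_1}\mu_r\le te^{2^l}$. Condition $(iii)$ is vacuous.

Assign to $r\in J_2$ the least level $l\ge0$ with $r\le te^{2^l}$. Then $2^l\le2\ln(1+r/t)$, so \eqref{eq:profile} gives $2^{l/2}\sigma_r^2/\lambda\le1$. Thus the vectors $u_i^l$ come from columns of $U$ multiplied by factors at most $1$, and level $l$ has at most $te^{2^l}$ columns. This gives $(i)$--$(iii)$ and proves the claim.

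Apply Proposition~\ref{prop} to $J_1$ and to $J_2$, with orthogonal target spaces. Each application changes inner products by at most $\lambda C_0/\sqrt t\le\eps/4$, and so changes squared distances by at most $\eps$. Finally, discard $J_3$. The discarded matrix has spectral norm at most $\sqrt\eps$, so this changes inner products by at most $\eps$ and squared distances by at most $2\eps$. The total dimension is at most $57t=O(\tau)$. This proves part (a).

\subsection{The lower bound}

It is enough to treat one index of \eqref{eq:tau} at a time.

\begin{lemma}\label{lem:lower}
Let $0<\eta<1$ and $\mu\ge1$, and let $r$ be a positive integer. There is a matrix $B$ with $r$ columns, row norms at most $1$ and $B^\top B\preceq\mu I$, all of whose $\eta$-embeddings have dimension at least $c\min\{r,\eta^{-2}\ln(1+\eta^2\mu r)\}$.
\end{lemma}

Assume that $\tau>0$ and let $r$ attain the maximum in \eqref{eq:tau}. Take $B$ for the parameters $\eta_r$, $\mu_r$ and $r$, and pad $\rho_rB$ with zero columns to obtain $A_0$ with $d$ columns. Then $A_0^\top A_0\preceq\Sigma^2$, and every $\eps$-embedding of $A_0$ has dimension at least $c\tau$. Append to $A_0$ the rows of $M$ copies of $M^{-1/2}(\Sigma^2-A_0^\top A_0)^{1/2}$. For large $M$, the result belongs to $\mathcal A(\sigma,\rho)$. An embedding of it restricts to an embedding of $A_0$, which proves part (b).\qed

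\section{Application to nuclear rank and matrix multiplication}

\noindent\textsc{Problem:} Find the least $t$ such that every $A$ with $\nr(A)\le k$ has an $\eps\|A\|_2^2$-embedding in dimension $t$. Call it $t_{\nr}(k,\eps)$, and define $t_{\sr}(k,\eps)$ in the same way.

\begin{theorem}\label{thm:rank}
Let $k\ge2$ and $0<\eps<1$. If $\eps\le k^{-1/2}$, then
\[
t_{\nr}(k,\eps)=\Theta\bigl(k^{4/5}\eps^{-2/5}\bigr),\qquad
t_{\sr}(k,\eps)=\Theta\bigl(k^{2/3}\eps^{-2/3}\bigr).
\]
If $\eps\ge k^{-1/2}$, then both are $\Theta(\eps^{-2}\ln(1+\eps^2k))$. Linear maps attain the upper bounds.
\end{theorem}

\begin{proof}
Normalize $\sigma_1=1$. The hypothesis is $\sum_r\sigma_r^p\le k$, with $p=1$ or $p=2$, so $\sigma_r\le(k/r)^{1/p}$. The terms of \eqref{eq:simple} are $f(r,\eps/\sigma_r^2)$, where $f(r,\eta)=\eta^{-2}\ln(1+\eta^2r)$ increases with $r$ and decreases with $\eta$. Put $D=(k^4/\eps^{2p})^{1/(p+4)}$.

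Suppose that $R>0$ and $\eta=\eps(R/k)^{2/p}$ satisfy $\eta^2R\ge1$. A term with $r=yR$ and $y\ge1$ is at most
\[
\eta^{-2}y^{-4/p}\bigl[\ln(1+\eta^2R)+(1+4/p)\ln y\bigr]\le2f(R,\eta),
\]
because $(1+4/p)y^{-4/p}\ln y\le(1+p/4)/e<\ln2$. For $R=D$ we have $\eta^2R=1$, and the terms with $r\le D$ are at most $D$. Hence
\begin{equation}\label{eq:D}
\tau\le2D.
\end{equation}
This bound holds for every $\eps>0$ and uses only $\sum_r\sigma_r^p\le k$. If $\eps^2k\ge1$, we may instead take $R=k$. The terms with $r\le k$ are at most $f(k,\eps)$, so $\tau\le2f(k,\eps)$. The upper bounds follow from Theorem~\ref{thm:main}(a) applied with $\eps/4$, since this changes the stated bounds by at most a constant factor.

For the lower bounds, use Theorem~\ref{thm:main}(b) with $\rho=1$. If $\eps^2k\ge1$, take $\lfloor k\rfloor$ singular values equal to $1$, so that $\tau\ge f(k,\eps)/2$. If $\eps^2k\le1$, then $D\ge k$. Put $r=\lceil D\rceil$, $\sigma_1=1$ and $\sigma_2=\dots=\sigma_r=(k/(2r))^{1/p}$. Then $\sum_j\sigma_j^p\le k$ and $\eta_r\le16/\sqrt D$. If $D>256$, we get $\tau\ge f(D,16/\sqrt D)\ge D/256$. Otherwise $\tau\ge\ln2\ge cD$.
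\end{proof}

The same maps serve as sketches for matrix products when the error is measured entrywise.

\begin{theorem}\label{thm:mm}
For all $X\in\R^{n\times d}$, $Y\in\R^{d\times m}$ and $\eps>0$, there is $S\in\R^{t\times d}$ with $\|XS^\top SY-XY\|_{\max}\le\eps$ and
\[
t\le C\min\Bigl\{\bigl(\|X\|_*\|Y\|_*/\eps\bigr)^{2/5},\ \bigl(\|X\|_F\|Y\|_F/\eps\bigr)^{2/3}\Bigr\}.
\]
Each of the two bounds has optimal order as a function of the ratio it contains, even if $XS^\top SY$ may be replaced by any matrix of rank at most $t$.
\end{theorem}

\begin{proof}
Assume that $X,Y\ne0$. Stack $X/\|X\|_*$ and $Y^\top/\|Y\|_*$ to form $A$, so that $\|A\|_*\le2$. Apply Theorem~\ref{thm:main}(a) on the row space of $A$, with $\rho=\|A\|_2$ and error parameter $\eps/(2\|X\|_*\|Y\|_*)$. The first bound follows from \eqref{eq:D} with $p=1$ and $k=2$. The second follows in the same way, with Frobenius norms and $p=2$.

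For optimality, let $r$ be a power of two and $\eps=1/(2\sqrt r)$. Take $X=I_r$, and let $Y$ be an orthogonal matrix with entries $\pm1/\sqrt r$. Both bounds are $O(r)$. An admissible approximation has squared Frobenius error at most $r/4$, so its rank is at least $3r/4$ by the Eckart--Young theorem.
\end{proof}

\section{Conclusions}

Up to constant factors, the worst-case dimension of an additive-error embedding is set by the hardest single index of the spectrum, and nonlinear maps give no advantage. Once the map may depend on the data, bounded nuclear rank allows more compression than bounded stable rank.

We prove existence and do not bound the running time. The construction uses a transport map and a continuous walk, and a fast algorithm with the same guarantee would be useful. It would also be interesting to know whether the lower bound \eqref{eq:simple} persists for every spectrum when $AA^\top$ may be approximated entrywise by an arbitrary low-rank matrix, rather than a Gram matrix.

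\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:slab}}

Let $\phi_\alpha(s)$ equal $1$ for $|s|\le\theta_\alpha$, equal $0$ for $|s|\ge\theta_\alpha+1$, and equal $\cos^2(\frac\pi2(|s|-\theta_\alpha))$ in between. It has a Lipschitz derivative. The function $W_\alpha=-\ln\phi_\alpha$ is convex. Its second derivative is $0$ for $|s|<\theta_\alpha$ and is $\pi^2/(2\phi_\alpha)$ for $\theta_\alpha<|s|<\theta_\alpha+1$.

Let $X$ have density $f(x)\propto e^{-|x|^2/2}\prod_\alpha\phi_\alpha(\ip{v_\alpha}x)$. By (F1), $X$ has the law of $F(g)$ for a $1$-Lipschitz $F$, and $\E XX^\top\preceq I$. The slab constraints hold for $F$ almost everywhere, and hence everywhere by continuity.

Let $p_\alpha$ be the probability of $|\ip{v_\alpha}x|>\theta_\alpha$ under the probability measure defined in the same way but without the factor $\phi_\alpha$. By (F1), $p_\alpha\le2e^{-\theta_\alpha^2/2}\le2e^{-2}$. The factor $\phi_\alpha$ cancels against $W_\alpha''$, so
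\[
\E W_\alpha''(\ip{v_\alpha}X)\le\frac{\pi^2}2\cdot\frac{p_\alpha}{1-p_\alpha}\le14e^{-\theta_\alpha^2/2}.
\]
Write $f=e^{-V}$ where $f>0$, and fix $w\in\R^N$. The density $f$ has a Lipschitz gradient on all of $\R^N$, and its derivatives up to second order have Gaussian decay. Thus $\int\partial_w^2f=0$ and $\int\ip wx\,\partial_wf=-|w|^2$. Since the boundary of $\{f>0\}$ is a null set, these identities say that
\[
\E(\partial_wV)^2=\E\,\partial_w^2V=|w|^2+\sum_\alpha\ip{v_\alpha}w^2\,\E W_\alpha''(\ip{v_\alpha}X),
\qquad \E[\ip wX\,\partial_wV]=|w|^2.
\]
Expanding $\E(\ip wX-\partial_wV)^2\ge0$ gives $\E\ip wX^2\ge|w|^2-14\sum_\alpha e^{-\theta_\alpha^2/2}\ip{v_\alpha}w^2$.\qed

\subsection*{Proof of Lemma~\ref{lem:walk}}

For each ordered pair $\alpha=(i,j)$, including those with $i=j$, put
\[
x_\alpha=|u_i||u_j|,\qquad\beta_\alpha=2\sqrt L+\ln(1/x_\alpha),\qquad\theta_\alpha=80x_\alpha\beta_\alpha/\sqrt t.
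\]
For $b\in\R^N$ and $R\succ0$, define
\[
G_{b,R}=F(b+R^{1/2}g)/\sqrt t,\qquad X_\alpha(b,R)=u_i^\top\bigl(\E_gG_{b,R}^\top G_{b,R}-H\bigr)u_j.
\]
Then $X_\alpha(0,I)=0$. Each $X_\alpha$ is a Gaussian convolution of a continuous function of quadratic growth. It is therefore smooth and satisfies the heat equation: its derivative in $R$ along a symmetric matrix $P$ is $\frac12\tr(P\nabla_b^2X_\alpha)$.

\emph{Gradient bound.} Call $(b,R)$ good if $|X_\alpha|\le2\theta_\alpha$ for all $\alpha$. At a good point, the pair $(i,i)$ and the bound $H\preceq I$ give
\begin{equation}\label{eq:diag}
\E_g|G_{b,R}u_i|^2\le|u_i|^2\Bigl(1+320\,\frac{\sqrt L+\ln(1/|u_i|)}{\sqrt t}\Bigr).
\end{equation}
Since $F$ is $1$-Lipschitz, the gradient of $\ip{Fu_i}{Fu_j}$ has norm at most $|u_i||Fu_j|+|u_j||Fu_i|$ almost everywhere. Using \eqref{eq:diag} and $L\le t$, we obtain at every good point
\begin{equation}\label{eq:grad}
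|\nabla_bX_\alpha|^2\le\frac{4x_\alpha^2}t\Bigl(1+\frac{320\beta_\alpha}{\sqrt t}\Bigr)\le\frac{1600\,x_\alpha^2\beta_\alpha}{t\sqrt L}.
\end{equation}

\emph{The walk.} Choose $\kappa\in(0,1)$ so small that $\kappa N\le t^2e^{-2L}$ and $\sum_\alpha2e^{-\theta_\alpha^2/(2\kappa)}<1/2$. Let $W$ be a standard Brownian motion in $\R^N$. Starting from $(b,R)=(0,I)$, solve
\[
db=\Pi^{1/2}dW,\qquad dR=-\Pi\,ds,\qquad
\Pi=\Bigl(I+\kappa^{-1}\sum_{\alpha\in\mathcal F}\nabla_bX_\alpha(\nabla_bX_\alpha)^\top\Bigr)^{-1}.
\]
Here $\mathcal F$ is the set of pairs for which $|X_\alpha|$ has reached $\theta_\alpha$ so far. Run until time $1-\kappa$, but abort if some $|X_\alpha|$ reaches $2\theta_\alpha$. The set $\mathcal F$ changes finitely often. Between changes the coefficients are smooth and bounded, and $R\succeq(1-s)I\succeq\kappa I$. Thus the process is well defined, and it stays at good points.

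By It\^o's formula and the heat equation, each $X_\alpha$ is a continuous local martingale whose quadratic variation grows at rate $(\nabla_bX_\alpha)^\top\Pi\nabla_bX_\alpha$. This rate is always bounded by \eqref{eq:grad}, and it is at most $\kappa$ once $\alpha\in\mathcal F$. By (F2) and the second bound, the walk aborts with probability less than $1/2$. By (F2) and the first bound,
\[
\mathbb P(\alpha\text{ enters }\mathcal F)\le2e^{-2\beta_\alpha\sqrt L}\le2e^{-4L}x_\alpha^2.
\]
Since $\sum_\alpha x_\alpha^2\le t^2e^{2L}$, the final set has $\E|\mathcal F|\le2t^2e^{-2L}$. By Markov's inequality, some outcome does not abort and has $|\mathcal F|\le4t^2e^{-2L}$. Fix its endpoint $(b,R)$.

\emph{The output.} We have $\tr(I-\Pi)\le|\mathcal F|$ at all times. Therefore
\[
\tr R=\kappa N+\int_0^{1-\kappa}\tr(I-\Pi)\,ds\le5t^2e^{-2L}.
\]
Write $G=G_{b,R}$, and set $S=\E_gG$ and $Z=\E_g(G-S)^\top(G-S)$. Then $S$ lies in the required convex hull, and
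\[
\tr Z\le\E_g\|G-F(b)/\sqrt t\|_F^2\le(\tr R)/t\le5te^{-2L}.
\]
Since $S^\top S+Z=\E_gG^\top G$, the bound $|X_\alpha|\le2\theta_\alpha$ and the inequality $x\ln(1/x)\le1$ give \eqref{eq:self}. Jensen's inequality and \eqref{eq:diag} give \eqref{eq:norm}.\qed

\subsection*{Proof of Lemma~\ref{lem:lower}}

We begin with a packing bound. If $M$ points have all squared distances in $[3/2,4]$, then their images under an $\eta$-embedding in $\R^t$ have squared distances in $[1/2,5]$. Comparing volumes gives $M\le(1+2\sqrt{10})^t\le8^t$.

\emph{The case $\mu=1$.} We need dimension at least $ch$, where $h=\eta^{-2}\ln(1+\eta^2r)\le r$. The rows $0,e_1,\dots,e_r$ require dimension at least $\max\{1,\log_8r\}$. This is enough if $\eta>1/128$ or $r<64$. Otherwise, put
\[
s=\bigl\lfloor\min\{(32\eta)^{-2},r/4\}\bigr\rfloor\ge16,\qquad m=\lfloor r/(2s)\rfloor\ge2,\qquad n=sm,\qquad\delta=\frac1{32\sqrt s}\ge\eta.
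\]
Either $s\ge r/8$, or $s\ge\frac12(32\eta)^{-2}$ and $m\ge\max\{2,\eta^2r\}$. In both cases $s\ln m\ge ch$.

Consider the $n\times n$ matrices made of $s^2$ blocks, each an $m\times m$ permutation matrix. There are $(m!)^{s^2}\ge m^{ns/2}$ of them. By (F4), each has a signing $W$ with $\|W\|_2\le2\sqrt s$. Fix one such signing for each. The matrix
\[
\begin{pmatrix}I/2&8\delta W\\8\delta W^\top&I/2\end{pmatrix}
\]
lies between $0$ and $I$, so it is the Gram matrix of $2n\le r$ vectors in $\R^r$. Let $B_W$ have these vectors and $0$ as its rows. Then $B_W^\top B_W\preceq I$.

Suppose that every $B_W$ has an $\eta$-embedding in $\R^t$. Necessarily $t\ge1$. Put $T=2^{16}s\ln m$. We show that $t\ge cT$, and we may assume $t\le T/2$. For each $W$, the embedding supplies vectors $p_1,\dots,p_n,q_1,\dots,q_n$ in the unit ball of $\R^t$ with $|\ip{p_a}{q_b}-8\delta W_{ab}|\le3\delta/2$.

For a list $z$ of $n$ vectors of norm at most $2$, let
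\[
K(z)=\{x\in\R^t:\ |x|\le1,\ |\ip x{z_b}|\le\delta\text{ for all }b\}.
\]
Under $N(0,I/T)$, the unit ball has probability at least $1/2$, and each slab has probability at least $1-2e^{-\delta^2T/8}=1-2m^{-8}$. By (F3), $K(z)$ has probability at least $\frac12(1-2m^{-8})^n\ge\frac12e^{-s/32}$. Its volume is therefore at least $v=\frac12e^{-s/32}(2\pi/T)^{t/2}$.

Associate with $W$ the set of all $(p',q')$ such that $p'_a-p_a\in K(q)$ and $q'_b-q_b\in K(p')$ for all $a,b$. By Fubini's theorem, this set has volume at least $v^{2n}$. Its members satisfy $|\ip{p'_a}{q'_b}-8\delta W_{ab}|\le7\delta/2$, so different $W$ give disjoint sets. All these sets lie in a product of $2n$ balls of radius $2$, and each ball has volume at most $(8\pi e/t)^{t/2}$. Comparing volumes and taking logarithms gives
\[
\tfrac12s\ln m\le t\ln(4eT/t)+2\ln2+s/16.
\]
As $s\ge16$ and $m\ge2$, it follows that $t\ln(4eT/t)\ge\frac14s\ln m=2^{-18}T$. This forces $t\ge cT$.

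\emph{General $\mu$.} We have $\ln(1+\eta^2\mu r)\le\ln(1+\eta^2r)+\ln\mu$. Taking the harder of two examples, it therefore suffices to prove the lower bound $c\min\{r,\eta^{-2}\ln\mu\}$. The case $\mu=1$ already gives this if $r\le\eta^{-2}$, or if $\mu\le\mu_0:=\max\{e^{16},16/c_0^2\}$. Assume that neither holds.

If $\eta>\delta_0/2$, take $\min\{\lfloor\mu\rfloor,\lceil e^{cr}\rceil\}$ unit vectors in $\R^r$ with pairwise inner products at most $1/4$. These exist by the usual greedy packing of the sphere. They satisfy $B^\top B\preceq\mu I$, and the packing bound applies.

If $\eta\le\delta_0/2$, apply (F5) with
\[
\delta=2\eta,\qquad n=\lceil\sqrt\mu/\eta^2\rceil,\qquad k=\min\bigl\{r,\lfloor(\ln\mu)/(8\eta^2)\rfloor\bigr\}\ge\eta^{-2}.
\]
After adding the origin, we obtain points whose $\eta$-embeddings have dimension at least $c_0k$. Project away their $\lfloor c_0k/2\rfloor$ leading right singular directions, and call the resulting matrix $B$. Its rows have norm at most $1$, and
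\[
\|B\|_2^2\le\frac{2n}{c_0k}\le\frac{4\sqrt\mu}{c_0}\le\mu.
\]
Appending the removed coordinates turns an $\eta$-embedding of $B$ into one of the original points. Hence $B$ requires dimension at least $c_0k/2\ge c\min\{r,\eta^{-2}\ln\mu\}$.\qed

\end{document}
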